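# Exact Selective Inference for Spectral Clustering via a Single Supremum

Claude

*Autonomous unpublished manuscript*

## Abstract

A test comparing two estimated clusters must account for the fact that the same data chose them. Nakamura (2026) showed that this can be done exactly for spectral clustering whenever finitely many polynomial signs determine the graph. Along the selective perturbation, the selection set is then a finite union of intervals with endpoints at polynomial roots.

We prove this theorem in full by applying Bolzano's supremum argument once, to the final accept/reject decision. The proof needs no preliminary lemma, sign-invariant decomposition, or appeal to the intermediate value theorem. The quadratic breakpoints for $\varepsilon$- and $k$-nearest-neighbor graphs follow with ties included, and one further calculation validates the global and feature-wise tests together. The original proof is already short, so the saving is modest: the general theorem takes only the steps of the textbook proof of its one-polynomial case.

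## 1 Introduction

Clustering algorithms return groups that look different even when all observations have the same mean. A two-sample test that treats those groups as fixed therefore rejects too often. Selective inference restores the nominal level by conditioning on the choice of hypothesis (Fithian et al., 2014; Lee et al., 2016).

Loftus and Taylor (2015) developed truncated-$\chi$ tests for selection by quadratic inequalities. Gao et al. (2024) introduced the perturbation used below and computed its selection set for hierarchical clustering. Chen and Witten (2023) treated $k$-means, and Chen and Gao (2023) treated single features. Quadratic distance comparisons also describe selection by nearest neighbors (Niihori et al., 2025) and by DBSCAN (Phu et al., 2025; Miyata et al., 2026). Katsuoka et al. (2026) allow polynomial comparisons of any degree.

The closest work is Nakamura (2026), whose finite-state graph selector theorem we reprove. Its insight, which we keep, is that a spectral pipeline sees the data only through the graph. Its proof cuts the parameter ray at the polynomial roots. It then passes constancy on each piece from the signs to the graph, and from the graph to the decision. This is the classical sign-invariant decomposition of the line (see LaValle, 2006, Chapter 6), which also underlies Katsuoka et al. (2026). It relies on the intermediate value theorem for each polynomial.

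We work with the decision directly. If it differs at $a<b$, take the supremum of the points in $[a,b]$ where it agrees with its value at $a$. Both decisions occur arbitrarily near that point, which can happen only at a root. The device is Bolzano's (1817).

**Contributions.**

1. **Finite-state theorem.** We give a self-contained proof for every degree and every deterministic pipeline (Section 3).
2. **Neighborhood graphs.** We recover the quadratic breakpoints without a separate analysis of degenerate coefficients or persistent ties.
3. **Selective tests.** One version of the standard Gaussian argument proves that both kinds of $p$-value are exactly uniform (Section 4).

## 2 Setup and selective test

**Model.** The rows of $X\in\mathbb R^{n\times d}$ are independent, with laws $N(\mu_i,\sigma^2I_d)$ for a known $\sigma>0$. Write $\mu$ for the mean matrix. Fix disjoint nonempty index sets $C_a,C_b$. We will condition on this pair being selected.

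**Contrast and statistic.** Put
$$
\nu_i=\frac{\mathbf 1\{i\in C_a\}}{|C_a|}-\frac{\mathbf 1\{i\in C_b\}}{|C_b|},\qquad Z=X^\top\nu .
$$
We treat two tests together. Each has a unit vector $\pi\in\mathbb R^d$, a statistic $T=\nu^\top X\pi$ with range $J$, and a dimension $q$.

| Test | Null hypothesis $H_0$ | $\pi$ | $J$ | $q$ |
|---|---|---|---|---|
| Global | $\nu^\top\mu=0$ | $Z/\lVert Z\rVert$, defined a.s. | $[0,\infty)$ | $d$ |
| Directional | $\nu^\top\mu\pi=0$ | fixed | $\mathbb R$ | $1$ |

The directional test with $\pi=e_j$ is the feature-wise test for coordinate $j$.

**Perturbation path.** Define
$$
Y=X-T\,\frac{\nu\pi^\top}{\|\nu\|^2},\qquad
X'(\phi)=Y+\phi\,\frac{\nu\pi^\top}{\|\nu\|^2}\quad(\phi\in J). \tag{1}
$$
This affine path is determined by $U=(Y,\pi)$, and $X'(T)=X$. Let $G(\phi)$ be the graph built from $X'(\phi)$.

**Target-selection rule.** A deterministic spectral pipeline takes a graph, checks a spectral gap, embeds and rounds the vertices, and reports some pairs of clusters. Set $D(G)=1$ if the graph $G$ passes the check and $\{C_a,C_b\}$ is reported. Otherwise set $D(G)=0$. Everything below holds for an arbitrary function $D$ from graphs to $\{0,1\}$. The decision, selection set and selection event are
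$$
\delta(\phi)=D(G(\phi)),\qquad S=S(U)=\{\phi\in J:\delta(\phi)=1\},\qquad E=\{T\in S(U)\}.
$$

**Selective $p$-value.** Let $f$ be the probability density on $J$ proportional to
$$
|\phi|^{q-1}\exp\!\big(-\phi^2/(2\sigma^2\|\nu\|^2)\big).
$$
It is the density of $\sigma\|\nu\|\chi_d$ for the global test and of $N(0,\sigma^2\|\nu\|^2)$ for the directional test. Set
$$
Q_U(c)=\int_{S(U)\cap\{|\phi|\ge c\}}f(\phi)\,d\phi,\qquad
p=\frac{Q_U(|T|)}{Q_U(0)}, \tag{2}
$$
with $p=1$ if the denominator vanishes. When $S$ is a finite union of intervals, evaluating (2) takes finitely many values of a $\chi$ or normal distribution function.

## 3 The finite-state theorem

Throughout this section the path is fixed, and signs take values in $\{-1,0,1\}$.

**Definition 1 (Finite-state selector).** Let $h_1,\dots,h_M$ be real polynomials of degree at most $r$. Let $B$ be the set of roots in $J$ of those $h_m$ that are not identically zero. The graph is a *degree-$r$ finite-state selector* if, for some map $\Gamma$,
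$$
G(\phi)=\Gamma\big(\operatorname{sign}h_1(\phi),\dots,\operatorname{sign}h_M(\phi)\big)
\qquad\text{for all }\phi\in J\setminus B. \tag{3}
$$
Nothing is assumed about the graph at points of $B$.

**Theorem 2 (Finite-state graph selector theorem; Nakamura, 2026).** *For any such selector and any $D$, the decision $\delta$ is constant on each connected component of $J\setminus B$. The set $S$ is a finite union of intervals, single points allowed, whose finite endpoints lie in $B$ or at the endpoint of $J$. If the $h_m$ have algebraic coefficients, these endpoints are algebraic.*

Two conventions of the original are explicit here. Zero polynomials contribute no breakpoints, as in its proof. The origin of the ray may be an endpoint, as in its algorithm.

Write $d_{ij}(\phi)$ for the Euclidean distance between rows $i$ and $j$ along the path. The $\varepsilon$-graph joins $i\ne j$ when $d_{ij}\le\varepsilon$. In the OR-symmetrized $k$-NN graph, each vertex chooses its $k$ nearest other vertices, breaking ties toward smaller indices. Two vertices are joined if either chooses the other.

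**Corollary 3 (Neighborhood graphs).** *Along any affine path, both graphs are degree-$2$ finite-state selectors. Theorem 2 applies with the polynomials*

1. *$d_{ij}(\phi)^2-\varepsilon^2$ for the $\varepsilon$-graph, giving $|B|\le n(n-1)$;*
2. *$d_{ij}(\phi)^2-d_{im}(\phi)^2$ for the $k$-NN graph, giving $|B|\le n(n-1)(n-2)$.*

Both statements are proved in Section S1.1.

**Remark 4 (The one-polynomial case).** Take $M=1$, and let $\Gamma$ send the sign $+1$ to an accepted graph and the sign $-1$ to a rejected one. Theorem 2 then says that a polynomial has a root between any two points of $J$ where its signs are opposite. Up to translation, this is Bolzano's theorem for polynomials. Every proof of Theorem 2 therefore yields that result.

**Remark 5 (Only ties at the cutoff matter).** Let $1\le k\le n-2$. Suppose that, at $\phi=c$, the $k$th smallest distance from each vertex is strictly below the $(k+1)$st. By continuity, the neighbor sets and hence $\delta$ are constant near $c$. The supremum in our proof must therefore land on a tie between these two distances at some vertex, and all other rank swaps can be ignored. Such neighbor changes are studied for general polynomial motions by Rahmati et al. (2014).

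## 4 Exact selective tests

### 4.1 Global and feature-wise validity

**Proposition 6 (Validity).** *Suppose the graph is a Borel function of the data, as both neighborhood graphs are, and $\mathbb P(E)>0$. For either test, under $H_0$, the law of $T$ given $U$ and $E$ is $f$ truncated to $S(U)$, and*
$$
\mathbb P(p\le t\mid E)=t\qquad(0\le t\le1).
$$

*Proof sketch.* Pythagoras' theorem factors the Gaussian law into the law of $U$ and the density $f$. For fixed $U$, the event $p\le t$ cuts off exactly a fraction $t$ of the mass of $S(U)$. Section S1.2 gives the complete proof.

The argument is the standard one of Loftus and Taylor (2015, Theorem 3.1) and Gao et al. (2024, Theorem 1). It covers both the global and the feature-wise validity propositions of Nakamura (2026). The positive-measure condition imposed there for equality is not needed.

### 4.2 Direct extensions

**Known feature covariance.** If the rows have known covariance $\Sigma\succ0$, apply Proposition 6 to $\tilde X=X\Sigma^{-1/2}$ with $\sigma=1$. The global null is unchanged. To test feature $j$, take $\pi=\Sigma^{1/2}e_j/\sqrt{\Sigma_{jj}}$, so that $\nu^\top\tilde X\pi=Z_j/\sqrt{\Sigma_{jj}}$. These are the pivots of Gao et al. (2024, Section 4.2) and Chen and Gao (2023, Theorem 1).

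Both $\tilde X'(\phi)$ and $\tilde X'(\phi)\Sigma^{1/2}$ are affine in $\phi$. Corollary 3 therefore applies whether the graph is built from the whitened or the original data. The restriction to whitened graphs in Nakamura (2026) can be dropped.

**Data-driven number of clusters.** An eigengap choice $\hat K$ is a function of the graph. To condition on $\hat K=K_0$, multiply $D(G)$ by $\mathbf 1\{\hat K(G)=K_0\}$. All results still apply because $D$ was arbitrary.

**Graphs built from auxiliary coordinates.** If the graph is built from coordinates independent of $X$, condition on them. The graph is then constant, so $S=J$ on $E$, and (2) is the ordinary $p$-value.

## 5 Discussion

**What is simpler.** The earlier proof establishes constancy on whole intervals for three objects in turn: the signs, the graph and the decision. The first step uses the intermediate value theorem, and the last uses a lemma on fixed graph states. Our proof uses the signs only near one point and argues globally only about the decision. Its two steps, persistence of signs and a supremum, are those of the usual proof of the special case in Remark 4.

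**Limitations.** The proof introduces no new principle. A reader who takes the intermediate value theorem for granted will find the two proofs of Theorem 2 similar in length, and the gain lies in having fewer prerequisites and intermediate claims. The statistical conclusions still require Gaussian noise with known covariance and a pipeline determined by the graph. We make no claims about smooth affinities or floating-point implementations.

## 6 Conclusion

Between an accepted and a rejected parameter value there is always a root of one of the selector's nonzero polynomials, and a single supremum finds it. This proves the finite-state theorem and gives the quadratic breakpoints needed to evaluate exact selective tests after spectral clustering on neighborhood graphs.

# Supplementary Material

## S1 Complete proofs

### S1.1 Proof of Theorem 2 and Corollary 3

**Proof of Theorem 2.** Suppose $a<b$ lie in $J$ and $\delta(a)\ne\delta(b)$. Put
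$$
c=\sup\{\phi\in[a,b]:\delta(\phi)=\delta(a)\}.
$$
Every neighborhood of $c$ contains a point with value $\delta(a)$. It also contains a point with value $\delta(b)$: one just to the right of $c$, or $b$ itself if $c=b$.

If $c\notin B$, each $h_m$ is either identically zero or nonzero at $c$, so all $M$ signs persist near $c$. Nearby points then also lie outside $B$, and (3) makes $\delta$ constant near $c$, a contradiction. Thus $c\in B\cap[a,b]$. It follows that $\delta$ is constant on every interval in $J\setminus B$.

Since $|B|\le rM$, the set $S$ is a union of some of the finitely many points of $B$ and components of $J\setminus B$. The last assertion holds because $0$ and the roots of a nonzero polynomial with algebraic coefficients are algebraic. ∎

**Proof of Corollary 3.** Each $d_{ij}(\phi)^2$ is the squared norm of an affine function, so it is a polynomial of degree at most two. The sign of $d_{ij}^2-\varepsilon^2$ determines the edge $\{i,j\}$ of the $\varepsilon$-graph. In the $k$-NN graph, $i$ chooses $j\ne i$ exactly when
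$$
\#\big\{m\notin\{i,j\}:\ d_{ij}^2-d_{im}^2>0,\ \text{ or }\ d_{ij}^2-d_{im}^2=0\text{ and }m<j\big\}<k .
$$
This condition depends only on the stated signs, so (3) holds at every $\phi$, ties included. Up to negation, the two lists have at most $\binom n2$ and $n\binom{n-1}2$ polynomials. Each contributes at most two points to $B$. ∎

### S1.2 Proof of Proposition 6

Let $V=\{\nu z^\top:z\in\mathbb R^d\}$ for the global test, and $V=\operatorname{span}\{\nu\pi^\top\}$ for the directional test. In both cases $\dim V=q$. The Frobenius inner product satisfies $\langle A,\nu z^\top\rangle=\nu^\top Az$. Hence $Y\in V^\perp$ by (1), and $H_0$ says that $\mu\in V^\perp$. Since $X-Y\in V$,
$$
\|X-\mu\|_F^2=\|Y-\mu\|_F^2+\frac{T^2}{\|\nu\|^2}.
$$

In the coordinates $(T,U)$, Lebesgue measure is a constant multiple of $|T|^{q-1}\,dT\,dU$. For the directional test these are linear coordinates, and $dU$ is Lebesgue measure on $V^\perp$. For the global test we use polar coordinates on $V$, and $dU$ also includes the uniform measure for $\pi$ on the unit sphere.

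The Gaussian law therefore factors: $T$ has density $f$ and is independent of $U$. Conditioning on $U$ and on $E=\{T\in S(U)\}$ gives the stated truncated law.

Fix $t\in[0,1]$ and a value $u$ of $U$. The function $Q_u$ is continuous and nonincreasing on $[0,\infty]$, with $Q_u(\infty)=0$. So there is a least $c\in[0,\infty]$ with $Q_u(c)=tQ_u(0)$. If $Q_u(0)>0$, then $p\le t$ exactly when $|T|\ge c$, and
$$
\mathbb P(E,\ p\le t\mid U=u)=Q_u(c)=t\,Q_u(0)=t\,\mathbb P(E\mid U=u).
$$
If $Q_u(0)=0$, both ends of this identity are zero.

The set $\{(u,\phi):\phi\in S(u)\}$ is Borel, so $p$ is measurable and Fubini's theorem applies. Integrating over $u$ gives $\mathbb P(E,\ p\le t)=t\,\mathbb P(E)$. ∎

The same proof covers one-sided directional tests. Replace $|\phi|$ and $|T|$ in (2) by $\phi$ and $T$, or by $-\phi$ and $-T$. Then let $c$ range over $[-\infty,\infty]$ and use the total mass $Q_u(-\infty)$ in place of $Q_u(0)$.
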